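\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fW}{\mathfrak W}
\newcommand{\fK}{\mathfrak K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Super-Activation of Classical Wiretap Channels:\\ A Criterion, and a Dichotomy for Public Quantum Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
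We establish a dichotomy for public correlations, i.e., finite sources which give a letter to the sender and the same quantum state to the receiver and to the eavesdropper. If the states commute, the source lifts no arbitrarily varying classical-quantum wiretap channel above its randomness-assisted secrecy capacity. If they do not commute, then there is a purely classical wiretap channel, depending on the source, whose secrecy capacity is zero without the source and positive with it. The proof rests on a necessary and sufficient multi-letter criterion for an arbitrarily varying classical-quantum wiretap channel to be super-activated by some classical wiretap channel. We also construct, for every $\epsilon>0$, a classical wiretap channel of zero secrecy capacity for which a suitable public quantum channel makes a fraction $1-\epsilon$ of the Shannon capacity secret.
\end{abstract}

\tableofcontents

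\section{Introduction}

A communication link is seldom operated in isolation. Its users also hear beacons, satellites and other links, and an eavesdropper usually hears these just as well. When security is to be provided by the physical layer, one has to know what such public signals are worth.

The wiretap channel goes back to Wyner \cite{Wy}. Csisz\'ar and K\"orner \cite{CK} determined the secrecy capacity of the general classical model. It follows from their formula that two classical wiretap channels of zero secrecy capacity remain useless when they are combined. Wiretap channels with quantum outputs were treated in \cite{De} and \cite{CWY}.

A jammer changes the picture. For the arbitrarily varying channel of \cite{BBT}, Ahlswede \cite{Ah} showed that the deterministic capacity is either zero or equal to the capacity with shared randomness. An arbitrarily weak correlation can replace this randomness (cf.\ \cite{AC}, and \cite{BN} for quantum channels).

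Boche, Cai, Deppe and N\"otzel \cite{BCDN}, building on \cite{BC}, proved both statements for arbitrarily varying classical-quantum wiretap channels. They found that the correlation need not be hidden from the eavesdropper, and that every nontrivial classical correlation yields exactly the randomness-assisted secrecy capacity. They also demonstrated super-activation: an insecure channel can carry the randomness which a secure but jammed channel lacks (cf.\ \cite{NWB} for the classical theory). In these results the public resource is a remedy against the jammer. It never carries the users beyond the randomness-assisted secrecy capacity.

In this paper we determine for which public resources this limit is valid, when the public signals may be quantum states.

Quantum channels which treat receiver and eavesdropper alike were studied as a resource in \cite{Sm}, \cite{SY} and \cite{BO}. Non-additivity of the private information of classical-quantum wiretap channels was shown in \cite{TBR}. Recently Zhu and Wang \cite{ZW} super-activated the private capacity of a quantum channel, and further examples and extensions followed in \cite{UHE}, \cite{Hi} and \cite{ER}. These examples pair an erasure channel with a specially chosen quantum channel, whose environment can simulate the transpose of the receiver's state. For such pairs, El Ayachi and Rezki \cite{ER} showed that discord of the encoding is necessary, but not sufficient, for an advantage in one channel use. The transposition mechanism is not available for a classical channel, where it would make the receiver a degraded version of the eavesdropper. A sufficient condition which excludes activation by antidegradable channels is given in \cite{ZW2}, by way of the completely less noisy order of \cite{HRF}.

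Our results are the following. Input alphabets and state sets are finite, and Hilbert spaces are finite-dimensional.

First, an arbitrarily varying classical-quantum wiretap channel remains useless together with \emph{every} useless classical wiretap channel if and only if, at every block length, some classical channel lies between the receiver and the eavesdropper in the less noisy order, for suitable jamming strategies (Theorem \ref{crit}).

Second, for public signals this criterion reduces to a commutator (Theorem \ref{dich}). Commuting signals never raise a randomness-assisted secrecy capacity. Every non-commuting family of signals, however noisy, gives positive secrecy capacity to some classical wiretap channel that has none. The sender need not even choose the signals. It suffices that she learns which ones a source has emitted. Thus discord \cite{OZ} is necessary and sufficient for a public correlation to create secrecy on some channel.

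Third, the effect can be nearly as large as possible. With suitable pure states chosen by the sender, almost the whole Shannon capacity of a classical channel of zero secrecy capacity becomes secret (Theorem \ref{full}). A ternary channel and one public qubit already yield more than $0.1$ secret bits per use (Example \ref{trine}).

Two restrictions should be kept in mind. We work in the wiretap model of \cite{BCDN}, where the eavesdropper has a channel of her own. In the private capacity setting of \cite{ZW} she holds the whole environment, so the rates in the two settings are not directly comparable. Moreover, the classical channel in Theorems \ref{crit} and \ref{dich} depends on its partner and is found by a compactness argument. We give no bound on its size or on the resulting rate.

Section \ref{defs} contains the definitions and the known results that we use. The criterion is proved in Section \ref{seccrit} and the dichotomy in Section \ref{secdich}. Section \ref{appl} gives consequences and the explicit constructions, and Section \ref{concl} concludes.

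\section{Channels and Public Resources}\label{defs}

\subsection{Notation and Channel Models}

The set of probability distributions on $\bA$ is $P(\bA)$. Logarithms are natural and $\eta(x)=x\ln x$. We write $S$ for entropy, $I$ for mutual information, and $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. The letter $U$ always denotes a classical random variable with finitely many values, which acts on the channel outputs only through the channel inputs. For real functions on $\bA$ we put $v\cdot w=\sum_av(a)w(a)$.

For $\sigma\ge0$ and Hermitian $\Delta$ supported on $\operatorname{supp}\sigma$, the Bogoliubov--Kubo--Mori form (cf.\ \cite{Pe}) is
\begin{equation}\label{bkm}
g_\sigma(\Delta):=\frac{d^2}{ds^2}\tr\eta(\sigma+s\Delta)\Big|_{s=0}
=\int_0^\infty\tr\bigl[\Delta(\sigma+r)^{-1}\Delta(\sigma+r)^{-1}\bigr]\,dr .
\end{equation}
The integral shows that $g_\sigma(\Delta)$ is non-increasing in $\sigma$ for the operator order, that $g_{c\sigma}=g_\sigma/c$, and that
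\begin{equation}\label{shift}
g_\sigma(\sigma+s\Delta)=\tr\sigma+2s\tr\Delta+s^2g_\sigma(\Delta).
\end{equation}

\begin{definition}
An \emph{arbitrarily varying classical-quantum wiretap channel} is a finite family $\fW=\{(W_t,V_t):t\in\theta\}$, where $W_t$ and $V_t$ map a finite alphabet $\bA$ to states of the receiver and of the eavesdropper, respectively. For $t^n\in\theta^n$ let $W_{t^n}=W_{t_1}\otimes\dots\otimes W_{t_n}$, and define $V_{t^n}$ likewise. The output of $V_{t^n}$ is called $E_{t^n}$. For $\pi\in P(\theta^n)$ the output of $W_\pi:=\sum_{t^n}\pi(t^n)W_{t^n}$ is called $B_\pi$.

A \emph{classical wiretap channel} $\fK$ is the special case with a single channel state and finite classical outputs, $Y$ at the receiver and $Z$ at the eavesdropper. In a product $\fW\otimes\fW'$ the input alphabets and the state sets are multiplied, and each party obtains both of its outputs.
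\end{definition}

As in \cite{BCDN}, $\{W_t\}$ is \emph{symmetrizable} if there are distributions $\tau(\cdot|a)$ on $\theta$ with $\sum_t\tau(t|a)W_t(a')=\sum_t\tau(t|a')W_t(a)$ for all $a,a'$.

\subsection{Codes and Resources}

A code of length $n$ for a uniform message $M\in\{1,\dots,J_n\}$ consists of a stochastic encoder and a decoding measurement. The \emph{secrecy capacity} $C_s(\fW)$ is the supremum of the asymptotic rates $\frac1n\ln J_n$ at which the average error and the leakage $I(M;E_{t^n})$ tend to zero uniformly in $t^n$.

In a \emph{randomness-assisted} code, encoder and decoder depend on a random variable $\Gamma$ which is independent of $M$ and unknown to the jammer. The error is averaged over $\Gamma$, and the leakage is $I(M;E_{t^n}|\Gamma)$. The capacity is denoted by $C_s(\fW;r)$. We let $\Gamma$ take finitely many values, which is no restriction by \cite[Theorem 3.1]{BCDN}.

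\begin{definition}
Let $\omega=(\omega_x)_{x\in\bX}$ be a finite family of states of a system $R$. The \emph{public channel} $\Omega=(\omega,\omega)$ is the wiretap channel without jammer which, on input $x$, gives the state $\omega_x$ to the receiver and the state $\omega_x$ to the eavesdropper.

Let $\nu\in P(\bX)$ have full support. The \emph{public correlation} $(\nu,\omega)$ is the memoryless source which, once per channel use, gives $X\sim\nu$ to the sender and $\omega_X$ to each of the other two parties. The jammer does not observe it. In a code assisted by $(\nu,\omega)$ the encoder may depend on $X^n$, the decoder also acts on $R^n$, and the leakage is $I(M;E_{t^n}R^n)$. The capacity is denoted by $C_s(\fW;\nu,\omega)$.
\end{definition}

Clearly $C_s(\Omega;r)=0$. Since the sender can draw $X^n$ herself,
\begin{equation}\label{order}
C_s(\fW;\nu,\omega)\le C_s(\fW\otimes\Omega)\le C_s(\fW\otimes\Omega;r).
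\end{equation}

\begin{remark}\label{remcorr}
In \cite{BCDN} the eavesdropper is given the sender's share $X^n$, which makes every correlation-assisted code a randomness-assisted one. Here she is given a copy of the receiver's share. If the $\omega_x$ are not all equal, the receiver can obtain a nontrivial classical correlation by a measurement. Then \cite[Theorem 4.1]{BCDN} gives $C_s(\fW;\nu,\omega)\ge C_s(\fW;r)$.
\end{remark}

We use four known results.

\begin{itemize}
\item[(F1)] For every $n$ and every $U$ jointly distributed with an input in $\bA^n$,
\[
nC_s(\fW;r)\ge\min_{\pi\in P(\theta^n)}I(U;B_\pi)-\max_{t^n\in\theta^n}I(U;E_{t^n}).
\]
This is the bound of \cite{BC}, applied to blocks of length $n$ preceded by the channel from $U$ to the input. For $|\theta|=1$ it holds for $C_s(\fW)$ by \cite{De,CWY}.

\item[(F2)] If $\{W_t\}$ is not symmetrizable, then $C_s(\fW)=C_s(\fW;r)$ \cite[Theorem 3.1]{BCDN}. This covers every product in which one factor has no jammer and a non-constant channel to the receiver, as one sees by tracing out the other factor.

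\item[(F3)] A classical wiretap channel has $C_s(\fK)=0$ if and only if $I(U;Y)\le I(U;Z)$ for all $U$. In that case $I(U;Y^n)\le I(U;Z^n)$ for all $n$ and $U$ \cite{CK}. The condition is equivalent to concavity of $S(Z)-S(Y)$ in the input distribution \cite{vD}, and hence to $\cF_Y\le\cF_Z$ at every strictly positive input distribution $p$ and in every direction $\dot p$ of sum zero (cf.\ \cite{MP}). Here
\[
\cF_Y=\sum_y\frac{\bigl(\sum_x\dot p(x)\Pr(y|x)\bigr)^2}{\sum_xp(x)\Pr(y|x)}
\]
is the Fisher information, and $\cF_Z$ is defined likewise.

\item[(F4)] For faithful states $\sigma,\rho$ there are tests $0\le T_n\le\id$ with $\tr\sigma^{\otimes n}T_n\to1$ and $\tr\rho^{\otimes n}T_n\le e^{-nD(\sigma\|\rho)+o(n)}$ \cite{HP}.
\end{itemize}

\section{A Criterion for Super-Activation by Classical Wiretap Channels}\label{seccrit}

In this section we identify the only obstruction to super-activation by a classical partner.

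\begin{definition}
A \emph{classical interpolant} of $\fW$ at length $n$ is a classical channel from $\bA^n$ to an output $O$ in a standard Borel space, together with $\pi,\kappa\in P(\theta^n)$, such that
\begin{equation}\label{interp}
I(U;B_\pi)\le I(U;O)\le\sum_{t^n}\kappa(t^n)I(U;E_{t^n})
\end{equation}
for every joint distribution of $U$ and the input.
\end{definition}

\begin{theorem}\label{crit}
For an arbitrarily varying classical-quantum wiretap channel $\fW$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\fW$ has a classical interpolant at every length.
\item[(b)] $C_s(\fW\otimes\fK;r)=0$ for every classical wiretap channel $\fK$ with $C_s(\fK)=0$.
\item[(c)] $C_s(\fW\otimes\fK)=0$ for every classical wiretap channel $\fK$ with $C_s(\fK)=0$.
\end{enumerate}
\end{theorem}

The main work is contained in the following lemma. Note that in it the input of $\fW$ is independent of the secret. This will allow us to pass from channels to correlations.

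\begin{lemma}\label{build}
Suppose that $\fW$ has no classical interpolant at length $n$, and let $\nu\in P(\bA^n)$ have full support. Then there is a classical wiretap channel $\fK$ with input alphabet $\bA^n\times\{\pm1\}$, with $C_s(\fK)=0$ and with a non-constant channel to the receiver, such that the following holds. If $A^n\sim\nu$ is fed into $n$ uses of $\fW$, $U$ is an independent uniform sign, and $(A^n,U)$ is fed into $\fK$, then
\begin{equation}\label{adv}
\min_{\pi}I(U;YB_\pi)>\max_{t^n}I(U;ZE_{t^n}).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{crit} from Lemma \ref{build}}

Assume (a), and let $C_s(\fK)=0$. Consider a randomness-assisted code of length $n$ for $\fW\otimes\fK$ with error at most $\lambda$ and leakage at most $\zeta$. Take an interpolant at length $n$. The error is at most $\lambda$ also when $t^n$ is drawn from $\pi$, so Fano's inequality gives the first step of
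\begin{align*}
(1-\lambda)\ln J_n-\ln2&\le I(M;Y^nB_\pi|\Gamma)\le I(M;Y^nO|\Gamma)\le I(M;Z^nO|\Gamma)\\
&\le\sum_{t^n}\kappa(t^n)I(M;Z^nE_{t^n}|\Gamma)\le\zeta .
\end{align*}
The second step is \eqref{interp} conditioned on $(Y^n,\Gamma)$. The third is (F3) conditioned on $(O,\Gamma)$. The fourth is \eqref{interp} conditioned on $(Z^n,\Gamma)$. In each case we condition on a classical variable, which only changes the joint distribution of $M$ and the input of the other factor. Hence $J_n$ stays bounded, and (b) follows.

Statement (b) implies (c). If (a) fails at length $n$, take $\fK$ from Lemma \ref{build}. In a block of $n$ uses of $\fW\otimes\fK$, feed $(A^n,U)$ into the first use of $\fK$ and a fixed letter into the others. Then \eqref{adv}, (F1) and (F2) give $C_s(\fW\otimes\fK)>0$, so (c) fails.\qed

\subsection{Proof of Lemma \ref{build}}

Replacing $\bA$ and $\theta$ by $\bA^n$ and $\theta^n$, we may assume $n=1$. We first find an inequality which every classical observer of the input satisfies and which the quantum outputs violate. We then turn this inequality into a channel.

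\subsubsection{Probes}

A \emph{probe} is a pair $(w,v)$ of real functions on $\bA$ with $|v|\le w$ and $w\ne0$. For a classical-quantum channel $G$ on $\bA$ and for $P\in P(\bA)$ with $w\cdot P>0$, put
\[
G[w]:=\sum_a\nu(a)w(a)G(a),\quad \gamma_G(w,v):=g_{G[w]}(G[v]),\quad f_P(w,v):=\frac{(v\cdot P)^2}{w\cdot P}.
\]
Both $\gamma_G$ and $f_P$ are quadratic in $v$ and homogeneous of degree one in $(w,v)$. For the constant function $\one$ we have $\gamma_G(\one,\one)=f_P(\one,\one)=1$.

For $0<\epsilon\le\frac12$ let
\[
h_{G,\epsilon}(w,v):=\frac12\sum_{s=\pm1}D\bigl(G[w+s\epsilon v]\,\big\|\,G[w]\bigr)
=\frac12\sum_{s=\pm1}\tr\eta(G[w+s\epsilon v])-\tr\eta(G[w]).
\]
This equals $\frac12\int_{-\epsilon}^{\epsilon}(\epsilon-|s|)\,g_{G[w+sv]}(G[v])\,ds$. For $|s|\le\epsilon$ we have $(1-\epsilon)G[w]\le G[w+sv]\le(1+\epsilon)G[w]$. Therefore
\begin{equation}\label{hbound}
\frac{\gamma_G(w,v)}{1+\epsilon}\le\frac{2}{\epsilon^2}\,h_{G,\epsilon}(w,v)\le\frac{\gamma_G(w,v)}{1-\epsilon}.
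\end{equation}
For a fixed probe and output space, $h_{G,\epsilon}$ is continuous in $G$, and it is convex in $G$ by joint convexity of $D$. By \eqref{hbound} with $\epsilon=\frac12$, the function $G\mapsto\gamma_G$ is bounded. It is then the uniform limit of $2h_{G,\epsilon}/\epsilon^2$ as $\epsilon\to0$. So $\gamma_G$ is continuous and convex in $G$.

\subsubsection{An inequality that no classical observer violates}

Let $\mu$ range over the Borel probability measures on $P(\bA)$, and let $\pi,\kappa$ range over $P(\theta)$. We claim that no triple $(\mu,\pi,\kappa)$ satisfies
\begin{equation}\label{sand}
\gamma_{W_\pi}(w,v)\le\int f_P(w,v)\,d\mu(P)\le\sum_t\kappa(t)\gamma_{V_t}(w,v)
\end{equation}
for all probes with $w>0$ everywhere.

Suppose that one does. By scaling, \eqref{sand} holds for all $w>0$ and all real $v$. Apply the second inequality to $(\one,\one+sv)$. There is equality at $s=0$, so the terms linear in $s$ agree. By \eqref{shift} this says $\int v\cdot P\,d\mu=v\cdot\nu$. Thus $\mu$ has barycenter $\nu$, and
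\[
a\longmapsto\frac{P(a)}{\nu(a)}\,\mu(dP)
\]
is a classical channel with output $O=P$. For the input distribution $\nu w$, its output has density $w\cdot P$ with respect to $\mu$.

The three terms of \eqref{sand} are the second derivatives in direction $v$ of
\[
\tr\eta(W_\pi[w]),\qquad\int\eta(w\cdot P)\,d\mu(P),\qquad\sum_t\kappa(t)\tr\eta(V_t[w]).
\]
So the second function minus the first, and the third minus the second, are convex for $w>0$, and by continuity for $w\ge0$. If the input has distribution $\nu w_u$ given $U=u$, the three terms of \eqref{interp} are the Jensen gaps $\Ex F(w_U)-F(\Ex w_U)$ of these three functions $F$. We obtain a classical interpolant, contrary to the hypothesis. This proves the claim.

The triples form a compact convex set, where $\mu$ carries the weak topology. Each inequality in \eqref{sand} has the form $\phi(\mu,\pi,\kappa)\le0$ with $\phi$ continuous and convex. By compactness, finitely many of these $\phi$ have a maximum which is everywhere at least some $2c>0$. By the minimax theorem, the same bound holds for a fixed convex combination of them. We absorb the weights into the probes. This gives finite lists $\cB$ and $\cE$ of probes $(w_j,v_j)$, arising from the first and the second inequality in \eqref{sand}, such that
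\begin{align*}
\psi(P)&:=\sum_{j\in\cE}f_P(w_j,v_j)-\sum_{j\in\cB}f_P(w_j,v_j),\\
\Psi(\pi,t)&:=\sum_{j\in\cB}\gamma_{W_\pi}(w_j,v_j)-\sum_{j\in\cE}\gamma_{V_t}(w_j,v_j)
\end{align*}
satisfy $\min\psi+\min\Psi\ge2c$. Adding a multiple of $(\one,\one)$ to one of the lists shifts $\psi$ and $\Psi$ by opposite constants. We may therefore assume
\begin{equation}\label{gap}
\psi(P)\ge c\quad\text{and}\quad\Psi(\pi,t)\ge c\qquad\text{for all }P,\pi,t .
\end{equation}

We need a stronger form of the first inequality. For strictly positive $P$ and real $e$ put
\[
\|e\|^2:=\sum_a\frac{e(a)^2}{P(a)},\qquad
Q_P(e):=\sum_{j\in\cE}\frac{(v_j\cdot e)^2}{w_j\cdot P}-\sum_{j\in\cB}\frac{(v_j\cdot e)^2}{w_j\cdot P}.
\]
For every probe the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac{(v\cdot e)^2}{w\cdot P}\le\sum_aw(a)\frac{e(a)^2}{P(a)} .
\end{equation}
Hence $|Q_P(e)|\le m_0\|e\|^2$, where $m_0=\max_a\sum_jw_j(a)$ and the sum runs over both lists. Write $e=\tau P+e'$ with $\one\cdot e'=0$, so that $\|e\|^2=\tau^2+\|e'\|^2$. Since $Q_P(P)=\psi(P)$,
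\[
Q_P(e)\ge c\tau^2-2m_0|\tau|\,\|e'\|-m_0\|e'\|^2\ge\frac c2\tau^2-\Bigl(m_0+\frac{2m_0^2}c\Bigr)\|e'\|^2 .
\]

Let $K=m_0+2m_0^2/c+c/2$. Add the probe $(K\one,K\one)$ to $\cB$, and add the probes $(K\one_a,K\one_a)$, $a\in\bA$, to $\cE$, where $\one_a$ is the indicator of $a$. This increases $Q_P(e)$ by $K\|e\|^2-K\tau^2=K\|e'\|^2$. It leaves $\Psi$ unchanged, because $\gamma_G(\one_a,\one_a)=\nu(a)$. For the enlarged lists we thus have
\begin{equation}\label{gap2}
Q_P(e)\ge\frac c2\|e\|^2\quad\text{and}\quad\Psi(\pi,t)\ge c .
\end{equation}

\subsubsection{The classical channel is insecure on its own}

Let $m=\max_a\sum_jw_j(a)$ for the enlarged lists, and let $0<\epsilon\le\min\{\frac12,\frac c{4m}\}$. We define $\fK$. On input $(a,u)$ the receiver obtains the symbol $(j,s)$, where $j\in\cB$ and $s=\pm1$, with probability
\begin{equation}\label{chan}
\frac{w_j(a)+\epsilon\,s\,u\,v_j(a)}{8m}.
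\end{equation}
With the remaining probability he obtains an erasure symbol. The eavesdropper obtains $(j,s)$, where $j\in\cE$, with probability \eqref{chan}. With the remaining probability she obtains the letter $a$. Both remaining probabilities are at least $\frac34$ and do not depend on $u$. The receiver's channel is non-constant because of the probe $(K\one,K\one)$.

To apply (F3), fix $p>0$ and $\dot p$ of sum zero on $\bA\times\{\pm1\}$, and put
\[
P(a)=\sum_up(a,u),\qquad d(a)=\sum_u\dot p(a,u),\qquad e(a)=\sum_uu\,\dot p(a,u).
\]
The probability of $(j,s)$ lies between $1-\epsilon$ and $1+\epsilon$ times $w_j\cdot P/(8m)$. Its derivative is $(w_j\cdot d+\epsilon s\,v_j\cdot e)/(8m)$. So the contribution of the two symbols $(j,\pm1)$ to $4m\cF$ lies between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$ times
\[
\frac{(w_j\cdot d)^2+\epsilon^2(v_j\cdot e)^2}{w_j\cdot P}.
\]

We collect the terms in $d$. By \eqref{cs} with $v=w$, the receiver's probes contribute at most $2m\|d\|^2$. Since $\one\cdot d=0$, his erasure symbol contributes at most
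\[
\frac1{3m}\Bigl(\sum_{j\in\cB}w_j\cdot d\Bigr)^2\le m\|d\|^2 .
\]
The letters revealed to the eavesdropper contribute at least $3m\|d\|^2$, which covers both. For the terms in $e$ we use $|(1\pm\epsilon)^{-1}-1|\le2\epsilon$ together with \eqref{cs} and \eqref{gap2}. We obtain
\[
4m(\cF_Z-\cF_Y)\ge\epsilon^2\bigl(Q_P(e)-2\epsilon m\|e\|^2\bigr)\ge0 .
\]
Hence $C_s(\fK)=0$.

\subsubsection{Together the two channels favor the receiver}

Let $A\sim\nu$ and let $U$ be an independent uniform sign. Given $U=u$, the state of $YB_\pi$ is block diagonal. Its block at $(j,s)$ is $W_\pi[w_j+\epsilon suv_j]/(8m)$, and its erasure block does not depend on $u$. The state of $ZE_t$ has the same form, and its blocks at the letters $a$ do not depend on $u$. Therefore
\[
I(U;YB_\pi)=\frac1{4m}\sum_{j\in\cB}h_{W_\pi,\epsilon}(w_j,v_j),\qquad
I(U;ZE_t)=\frac1{4m}\sum_{j\in\cE}h_{V_t,\epsilon}(w_j,v_j).
\]
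By \eqref{hbound}, $8m\epsilon^{-2}$ times their difference tends to $\Psi(\pi,t)\ge c$ as $\epsilon\to0$, uniformly in $\pi$ and $t$. So \eqref{adv} holds for small $\epsilon$.\qed

\section{The Dichotomy for Public Correlation}\label{secdich}

For a public channel the two outer terms of \eqref{interp} coincide. An interpolant must then reproduce every Holevo quantity exactly. We show that this is possible at all lengths only for commuting states.

\begin{theorem}[Dichotomy]\label{dich}
Let $(\nu,\omega)$ be a public correlation, and let $\Omega$ be the public channel with the same states.
\begin{enumerate}
\item If the states $\omega_x$ commute, then every arbitrarily varying classical-quantum wiretap channel $\fW$ satisfies
\[
C_s(\fW;\nu,\omega)\le C_s(\fW\otimes\Omega;r)=C_s(\fW;r).
\]
\item If two of the states do not commute, then there is a classical wiretap channel $\fK$ with
\[
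C_s(\fK)=C_s(\fK;r)=0\qquad\text{and}\qquad C_s(\fK\otimes\Omega)\ge C_s(\fK;\nu,\omega)>0 .
\]
\end{enumerate}
\end{theorem}

By Remark \ref{remcorr}, equality holds in the first case whenever the states are not all equal.

\subsection{When the states commute}

Let $T$ and $U$ be finite classical variables, jointly distributed with an input of $\fW$ of length $n$. We claim that
\begin{equation}\label{cond}
nC_s(\fW;r)\ge\min_\pi I(U;B_\pi|T)-\max_{t^n}I(U;E_{t^n}|T).
\end{equation}
Let $\tilde U=(U_\tau)_\tau$ have independent components, where $U_\tau$ is distributed as $U$ given $T=\tau$. Consider the auxiliary channel with input $\tilde U$ and state set $\theta^n$ which draws $T$ independently, draws the input of $\fW$ from its conditional distribution given $(U_T,T)$, and appends $T$ to both outputs. For this channel the bound (F1) is the right side of \eqref{cond}. A randomness-assisted code for it becomes one for $\fW$, with the same error and leakage, when the samples of $T$ are made part of $\Gamma$. This proves \eqref{cond}.

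If the $\omega_x$ commute, $R$ is a classical variable. Take a randomness-assisted code for $\fW\otimes\Omega$ with error at most $\lambda$ and leakage at most $\zeta$. For all $\pi$ and $t^n$,
\begin{align*}
(1-\lambda)\ln J_n-\ln2-\zeta&\le I(M;B_\pi R^n|\Gamma)-I(M;E_{t^n}R^n|\Gamma)\\
&=I(M;B_\pi|R^n\Gamma)-I(M;E_{t^n}|R^n\Gamma).
\end{align*}
Now \eqref{cond} with $T=(R^n,\Gamma)$ gives $C_s(\fW\otimes\Omega;r)\le C_s(\fW;r)$. The reverse inequality is trivial. With \eqref{order}, the first part follows.

\subsection{When the states do not commute}

\begin{lemma}\label{rigid}
If a public channel has a classical interpolant at every length, then its states commute.
\end{lemma}

The second part of Theorem \ref{dich} follows from this lemma. Indeed, if two states do not commute, there is a length $n$ without interpolant. Lemma \ref{build}, applied to $\Omega$ and the distribution $\nu^{\otimes n}$, gives $\fK$ with $C_s(\fK)=0$ and
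\[
I(U;YR^n)>I(U;ZR^n).
\]
In each block of $n$ channel uses, the sender feeds the $n$ source letters and a sign $u$ into one use of $\fK$, and a fixed letter into the others. This realizes a memoryless wiretap channel from $u$ to $YR^n$ and $ZR^n$, whose secrecy capacity is positive by (F1). So $C_s(\fK;\nu,\omega)>0$. Finally $C_s(\fK;r)=0$, by Fano's inequality and (F3) conditioned on $\Gamma$.

It remains to prove Lemma \ref{rigid}. Suppose that two states do not commute. Restrict the input to their two letters, which we call $\pm1$, and write
\[
\omega_{\pm1}=\sigma\pm\delta .
\]
Then $[\sigma,\delta]\ne0$. We may assume that $\sigma$ is faithful. Put
\[
g_1:=g_\sigma(\delta),\qquad g_2:=g_{\sigma\otimes\sigma}(\delta\otimes\delta).
\]
We will show that a classical interpolant has a random Fisher information per letter, whose variance is asymptotically at least $g_2-g_1^2$. Hypothesis testing forces this variance to vanish, whereas non-commutativity makes $g_2-g_1^2$ positive.

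\subsubsection{The interpolant has product posteriors}

Fix $n$ and an interpolant with output $O$. Then $I(U;O)=I(U;R^n)$ for all $U$. For $Q\in P(\{\pm1\}^n)$ let $L_Q$ be the distribution of $O$, and let $\omega_Q$ be the state of $R^n$. Let $Q_0$ be uniform, so that $\omega_{Q_0}=\sigma^{\otimes n}$. Expectations $\Ex$ refer to the input distribution $Q_0$.

The functions $Q\mapsto D(L_Q\|L_{Q_0})$ and $Q\mapsto D(\omega_Q\|\sigma^{\otimes n})$ are finite, and smooth at strictly positive $Q$. Their Jensen gaps are $I(U;O)$ and $I(U;R^n)$, so their difference is affine. Both attain the minimum $0$ at the interior point $Q_0$, so the difference and its derivative vanish there. Thus
\begin{equation}\label{id1}
D(L_Q\|L_{Q_0})=D(\omega_Q\|\sigma^{\otimes n}).
\end{equation}
Subtracting from each side its tangent at a strictly positive $Q$, and evaluating at $Q_0$, we also get
\begin{equation}\label{id2}
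D(L_{Q_0}\|L_Q)=D(\sigma^{\otimes n}\|\omega_Q).
\end{equation}

For the uniform input $X^n$ we have
\[
I(X^n;O)=I(X^n;R^n)=\sum_iI(X_i;R^n)=\sum_iI(X_i;O).
\]
So $S(X^n|O)=\sum_iS(X_i|O)$, and the $X_i$ are conditionally independent given $O$. Put $\xi_i:=\Ex[X_i|O]\in[-1,1]$. For $i\ne k$ we have $\Ex\,\xi_i\xi_k=\Ex X_iX_k=0$. Hence $\bar\xi:=\frac1n\sum_i\xi_i$ satisfies $\Ex|\bar\xi|\le n^{-1/2}$.

If $Q=wQ_0$, then $L_Q$ has density $\Ex[w(X^n)|O]$ with respect to $L_{Q_0}$. We insert $w=1+sx_i$ and $w=1+sx_ix_k$ into \eqref{id1}. The densities are $1+s\xi_i$ and $1+s\xi_i\xi_k$. The states are $\sigma+s\delta$ and $\sigma\otimes\sigma+s\,\delta\otimes\delta$, tensored with copies of $\sigma$. Differentiating twice at $s=0$ gives
\[
\Ex\,\xi_i^2=g_1,\qquad\Ex\,\xi_i^2\xi_k^2=g_2\quad(i\ne k).
\]
Consequently $\Xi_n:=\frac1n\sum_i\xi_i^2$ takes values in $[0,1]$ and satisfies
\begin{equation}\label{var}
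\Ex\,\Xi_n=g_1,\qquad\operatorname{Var}\Xi_n\ge\Bigl(1-\frac1n\Bigr)(g_2-g_1^2).
\end{equation}

\subsubsection{Hypothesis testing forces concentration}

Fix $0<a\le\frac12$, and put $\rho=\sigma+a\delta$ and
\[
D_a:=D(\sigma\|\rho)=\tfrac12a^2g_1+O(a^3).
\]
Let $\lambda=e^{-nD_a}$, which is at most $\frac12$ for large $n$. Choose $Q=wQ_0$ with $w=\lambda+(1-\lambda)\prod_i(1+ax_i)$. Then $\omega_Q=\lambda\sigma^{\otimes n}+(1-\lambda)\rho^{\otimes n}$. The tests of (F4) satisfy $\tr\omega_QT_n\le e^{-nD_a+o(n)}$. By monotonicity of the relative entropy,
\begin{equation}\label{stein}
D(\sigma^{\otimes n}\|\omega_Q)\ge-\ln2-\tr(\sigma^{\otimes n}T_n)\ln\tr(\omega_QT_n)\ge nD_a-o(n).
\end{equation}

On the classical side, $L_Q$ has density $\lambda+(1-\lambda)\prod_i(1+a\xi_i)$. We bound this from below by each of its two terms, and use $-\ln(1+x)\le-x+\frac12x^2+|x|^3$ for $|x|\le\frac12$. This gives
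\[
\frac1nD(L_{Q_0}\|L_Q)\le\Ex\min\Bigl\{D_a,\frac{a^2}2\Xi_n\Bigr\}+a^3+a\,\Ex|\bar\xi|+\frac{\ln2}n .
\]
Together with \eqref{id2} and \eqref{stein} we obtain
\[
\limsup_{n\to\infty}\Ex\Bigl(\frac{2D_a}{a^2}-\Xi_n\Bigr)_+\le2a .
\]
The variables $\Xi_n$ do not depend on $a$. Letting $a\to0$ shows that $\Ex(g_1-\Xi_n)_+\to0$. Since $\Xi_n$ has mean $g_1$ and is bounded, its variance tends to zero. By \eqref{var},
\begin{equation}\label{g2le}
g_2\le g_1^2 .
\end{equation}

\subsubsection{Non-commutativity prevents concentration}

Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_k$. Put
\[
m_{kl}=\frac{|\delta_{kl}|^2}{\sqrt{\sigma_k\sigma_l}},\qquad s_{kl}=\frac12\ln\frac{\sigma_k}{\sigma_l},\qquad\varphi(s)=\frac s{\sinh s},\quad\varphi(0)=1 .
\]
Evaluating \eqref{bkm} gives
\[
g_1=\sum_{k,l}m_{kl}\,\varphi(s_{kl}),\qquad g_2=\sum_{k,l,k',l'}m_{kl}m_{k'l'}\,\varphi(s_{kl}+s_{k'l'}).
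\]
The function $\varphi$ is the characteristic function of the logistic probability density $\ell(y)=\frac\pi4\cosh^{-2}(\pi y/2)$. Let $H(y)=\sum_{k,l}m_{kl}e^{iys_{kl}}$. It is real, because $m_{kl}$ is symmetric and $s_{kl}$ is antisymmetric. We have
\[
g_1=\int H(y)\,\ell(y)\,dy,\qquad g_2=\int H(y)^2\,\ell(y)\,dy .
\]
Since $[\sigma,\delta]\ne0$, some pair $(k,l)$ has $m_{kl}>0$ and $s_{kl}\ne0$. Then $H''(0)<0$, so $H$ is not constant, and $g_2>g_1^2$. This contradicts \eqref{g2le}. Lemma \ref{rigid} and Theorem \ref{dich} are proved.\qed

\section{Applications and Explicit Channels}\label{appl}

\subsection{Notes on Public Resources}

1) Send one of two coherent states $|\pm\alpha\rangle$ through a balanced beam splitter, with one output port at the receiver and the other at the eavesdropper. The two possible states at a port span a two-dimensional space, and they do not commute for any $\alpha\ne0$. By Theorem \ref{dich} this link super-activates some classical wiretap channel at every non-zero amplitude. The same holds for every finite-dimensional quantum channel which equals its complementary channel and has two non-commuting outputs.

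2) The eavesdropper's classical advantage can be made arbitrarily large.

\begin{corollary}
For every non-commuting public correlation and every $\epsilon\in(0,1)$, the channel $\fK$ in Theorem \ref{dich} can be chosen such that $I(U;Y)\le\epsilon I(U;Z)$ for all $U$.
\end{corollary}

\begin{proof}
Take the channel of Theorem \ref{dich}, and a correlation-assisted code of some length $l$ with $I(M;Y^lR^l)\ge1$ and $I(M;Z^lR^l)<\epsilon$. Regard the $l$ uses as one channel, and erase the receiver's whole block with probability $1-\epsilon$. His new output $Y'$ satisfies $I(U;Y')=\epsilon I(U;Y^l)\le\epsilon I(U;Z^l)$ for all $U$. On the other hand $I(M;Y'R^l)\ge\epsilon>I(M;Z^lR^l)$. Using the new channel once for every $l$ source letters, (F1) gives a positive rate.
\end{proof}

\subsection{Almost the Whole Capacity Can Be Activated}

The Shannon capacity $C(\fK)$ of the receiver's channel bounds what any public channel can achieve together with $\fK$. Indeed, if $A^n$ is the input of $\fK$, every code satisfies
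\[
I(M;Y^nR^n)-I(M;Z^nR^n)\le I(M;Y^n|R^n)\le I(A^n;Y^n)\le nC(\fK).
\]
Thus $C_s(\fK\otimes\Omega)\le C(\fK)$. This bound can be approached by channels without any secrecy of their own.

\begin{theorem}\label{full}
For every $\epsilon\in(0,1)$ there are a classical wiretap channel $\fK$ and a public channel $\Omega$ with pure states such that
\[
C_s(\fK;r)=C_s(\Omega;r)=0\qquad\text{and}\qquad C_s(\fK\otimes\Omega)\ge(1-\epsilon)\,C(\fK)>0 .
\]
\end{theorem}

\begin{proof}
\emph{The basic channel.} Let $q$ be an odd prime. On input $x\in\mathbb Z_q$ the receiver obtains $Y=x+N$, where $N$ is uniform on the non-zero elements. So he learns one letter that was not sent. The eavesdropper obtains $Z=x$ with probability $1/(q-1)$, and an erasure otherwise. Since $\dot p$ has sum zero,
\[
(q-1)\cF_Y=\sum_x\frac{\dot p(x)^2}{1-p(x)},\qquad(q-1)\cF_Z=\sum_x\frac{\dot p(x)^2}{p(x)} .
\]
Merging all letters other than $x$ in the last sum shows, by the Cauchy--Schwarz inequality, that
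\[
\frac{\dot p(x)^2}{p(x)(1-p(x))}\le(q-1)\cF_Z .
\]
Multiplying by $p(x)$ and summing gives $\cF_Y\le\cF_Z$. So the secrecy capacity is zero.

\emph{The public states.} Let $\omega_x$ project onto the vertices of a regular simplex in $\mathbb C^{q-1}$, i.e., onto unit vectors with mutual inner products $-1/(q-1)$. Then $\sum_x\omega_x=\frac q{q-1}\id$. Feed the same uniform letter $X$ into both channels. The state of $R$ is maximally mixed. Given $Y=y$ it is
\[
\rho_y=\frac1{q-1}\Bigl(\frac q{q-1}\id-\omega_y\Bigr).
\]
This state has the eigenvalue $q/(q-1)^2$ with multiplicity $q-2$, and the eigenvalue $1/(q-1)^2$. Hence
\begin{equation}\label{condent}
S(Y|R)=\ln q+S(\rho_y)-\ln(q-1)=\ln(q-1)+\frac{\ln q}{(q-1)^2}.
\end{equation}
Since $S(Y|XR)=\ln(q-1)$ and $S(X|R)=\ln\frac q{q-1}$, we get
\begin{equation}\label{ab}
\alpha:=I(X;Y|R)=\frac{\ln q}{(q-1)^2},\qquad
\beta:=I(X;Z|R)=\frac1{q-1}\ln\frac q{q-1}\le\frac\alpha{\ln q}.
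\end{equation}

\emph{Removing the receiver's excess capacity.} For large $q$, most of what $Y$ tells about $X$ is already contained in $R$. We remove that part by hashing. Let
\[
k=\Bigl\lfloor\frac{n(\ln(q-1)+\alpha/2)}{\ln q}\Bigr\rfloor ,
\]
let $\Phi$ be a uniformly random $k\times n$ matrix over $\mathbb Z_q$, and put $Y'=\Phi Y^n$. We claim that for large $n$ some $\Phi$ satisfies
\begin{equation}\label{hash}
S(Y'|R^n)\ge k\ln q-1 .
\end{equation}
This is the usual argument for privacy amplification (cf.\ \cite{Ha}), which we include. Put $\rho_{y^n}=\bigotimes_i\rho_{y_i}$, $\tau_z=\sum_{y^n:\Phi y^n=z}q^{-n}\rho_{y^n}$ and $b=q^k(q-1)^n$. Then
\[
k\ln q-S(Y'|R^n)=\sum_{y^n}q^{-n}\tr\rho_{y^n}\ln(b\,\tau_{\Phi y^n}).
\]
Two distinct words collide with probability $q^{-k}$, so $\Ex_\Phi\,b\,\tau_{\Phi y^n}\le\id+bq^{-n}\rho_{y^n}$. The logarithm is operator concave and operator monotone. So the average over $\Phi$ of the last display is at most
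\[
\Ex\ln\bigl(1+bq^{-n}\Lambda_1\cdots\Lambda_n\bigr).
\]
Here the $\Lambda_i$ are independent, and each equals an eigenvalue of $\rho_y$ with probability given by that eigenvalue times its multiplicity. By \eqref{condent}, the mean of $\frac1n\ln(bq^{-n}\Lambda_1\cdots\Lambda_n)$ is at most $-\alpha/2$. The $\ln\Lambda_i$ are bounded, so the expectation tends to zero by Hoeffding's inequality. This proves \eqref{hash}.

Fix such a $\Phi$. Let $\fK$ have input $X^n$ and outputs $Y'$ and $Z^n$, and let $\Omega$ have the states $\omega_{x_1}\otimes\dots\otimes\omega_{x_n}$. Since $I(U;Y')\le I(U;Y^n)\le I(U;Z^n)$ for all $U$, we have $C_s(\fK;r)=0$. As $Y'=\Phi X^n+\Phi N^n$,
\[
C(\fK)\le C^*:=k\ln q-S(\Phi N^n),\qquad C^*\ge k\ln q-n\ln(q-1)\ge\frac{n\alpha}2-\ln q .
\]
By (F1) with $U=X^n$ and by \eqref{hash},
\[
C_s(\fK\otimes\Omega)\ge I(X^n;Y'|R^n)-I(X^n;Z^n|R^n)\ge C^*-1-n\beta .
\]
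By \eqref{ab}, the upper limit of $(1+n\beta)/C^*$ as $n\to\infty$ is at most $2/\ln q$. Choose $q$ with $2/\ln q<\epsilon$, and then $n$ large. We obtain $C(\fK)\ge C_s(\fK\otimes\Omega)\ge(1-\epsilon)C^*>0$, which proves the theorem.
\end{proof}

The smallest case needs no hashing, and it withstands a jammer.

\begin{example}\label{trine}
Let $\bA=\mathbb Z_3$ and $\theta=\{1,2\}$. The receiver obtains $x+t$. The eavesdropper obtains $x$ or an erasure, each with probability $\frac12$. Call this channel $\fW$. A jammer who draws $t^n$ uniformly produces the basic channel above with $q=3$, so $C_s(\fW;r)=0$ by (F3).

Let $\Omega$ send the three simplex states of one qubit, and feed the same uniform $X$ into both channels. The function $\pi\mapsto I(X;B_\pi R)$ is convex. It is invariant under exchanging the two channel states, because $x\mapsto-x$ is implemented on $R$ by a reflection. So it is smallest at the uniform $\pi$. By (F1), (F2) and \eqref{ab},
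\[
C_s(\fW\otimes\Omega)\ge\frac14\ln3-\frac12\ln\frac32=\frac14\ln\frac43 ,
\]
which is more than $0.103$ bits per use. In contrast to the example of \cite{BCDN}, both factors have zero secrecy capacity even with shared randomness.
\end{example}

\section{Conclusion}

We have determined when a public correlation can be worth more than shared randomness for secure transmission. For nontrivial commuting signals the picture of \cite{BCDN} persists: the correlation protects against the jammer and yields exactly the randomness-assisted secrecy capacity. Every non-commuting correlation exceeds this capacity on some channel, and the channel can be taken classical and without secrecy of its own. For suitable public channels almost all of the Shannon capacity becomes secret. The Csisz\'ar--K\"orner capacity of a classical link therefore does not measure its value for secrecy in a network which also carries quantum signals.

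Two quantitative questions remain open. The first is to bound the activated rate from below in terms of the discord of the correlation. The second is whether the fraction $1-\epsilon$ of Theorem \ref{full} can be reached with many uses of an arbitrary non-commuting public channel.

\end{document}
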